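\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Hmin}{H_{\min}}
\newcommand{\Cppc}{\mathsf{C}_{\mathrm{PPC}}}
\newcommand{\Rs}{\mathsf{R}^{\ast}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{Private Polynomial Computation Beyond the MDS-PIR Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In private polynomial computation (PPC), messages are stored on $n$ noncolluding databases with an $[n,k]$ linear code, and a user retrieves the evaluations of one of $\mu$ candidate polynomials without revealing which. Obead, Lin, Rosnes, and Kliewer stated an outer bound for MDS-PIR capacity-achieving codes, a class that contains all maximum distance separable (MDS) codes. It implies that $\mu$ independent uniform candidates cost at least as much as private information retrieval (PIR) of $\mu$ messages. We show that this bound is false for every pair $2\le k<n$. Whenever $\mu\ge2$ divides $k$, we construct a Reed-Solomon encoding over a suitable extension field, and $\mu$ independent uniform additive polynomials, whose PPC capacity is exactly $1-(1-1/\mu)k/n$. We also prove two converses for the same class of codes, valid for linear and nonlinear protocols. For independent additive candidates, the above rate is the largest possible. For arbitrary independent candidates, it cannot be exceeded by a factor of more than $e/(e-1)$, and the capacity is at most $1-k/n+O(\mu^{-1/2})$. As a consequence, we find the best PIR rate for $\mu$ files that are jointly stored with a linear MDS array code, when $\mu$ divides $k$ and the code and field may be chosen freely.
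\end{abstract}

\section{Introduction}

Private information retrieval (PIR) \cite{CGKS} lets a user fetch a message from several databases while hiding its identity from each of them. Its capacity, the largest ratio of desired to downloaded information, was found by Sun and Jafar for replicated databases \cite{SJ17}. Consider instead a distributed storage system (DSS) in which each of $f$ messages is encoded separately with an $[n,k]$ maximum distance separable (MDS) code of rate $\rho=k/n$. Banawan and Ulukus \cite{BU18} showed that the capacity is then $(1-\rho)/(1-\rho^f)$. This value is called the MDS-PIR capacity. It is also reached by a wider class of codes, the MDS-PIR capacity-achieving codes \cite{KLRG19}.

In private computation the user wants a function of the messages. Linear functions on replicated databases were treated in \cite{SJ19,MM18}. Obead, Lin, Rosnes, and Kliewer \cite{OLRK} extended the result to MDS-PIR capacity-achieving codes, where linear candidates of rank $r$ have the capacity of PIR with $r$ messages. Schemes for private polynomial computation (PPC) from coded storage appear in \cite{Karpuk,RK,OLRK,ZYTL}. On the converse side, nonlinear functions on replicated databases are covered by the bound of Chen, Wang, and Jafar \cite{CWJ}, which is studied further in \cite{DOLR}. A coded version of that bound is stated in \cite[Thm.~2]{OLRK}. For $\mu$ independent candidates of equal entropy it reads
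\begin{equation}
\Cppc\le\frac{1-\rho}{1-\rho^{\mu}}.\label{eq:old}
\end{equation}
According to \eqref{eq:old}, nonlinearity never helps the user.

A separate line of work concerns PIR when the messages are encoded \emph{jointly}. Sun and Tian \cite{ST19} showed that joint MDS coding can beat the MDS-PIR capacity. They obtained rate $(n-1)/n$ for two files with $k=2$, and rate $2/(\mu+1)$ for $\mu$ files with $(n,k)=(\mu+1,\mu)$, together with scaled versions of these parameters. Xu, Shi, Lan, and Fang \cite{XSLF} gave further schemes. They also proved the upper bound $1-(1-1/\mu)\rho$ for $\mu\mid k$, assuming a systematic code with a prescribed placement of the files.

In this work we show that nonlinear candidates can make separately encoded storage behave like jointly encoded storage, and we measure the resulting gain. Put
\[
\Rs(\rho,\mu)\triangleq1-\rho+\frac{\rho}{\mu}.
\]
Our contributions are the following.
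\begin{itemize}
\item The bound \eqref{eq:old} is false. It fails already for two quadratic polynomials and a $[3,2]$ Reed-Solomon (RS) code over $\F_4$ with systematic Lagrange encoding (Example~\ref{ex:small}). It also fails over large prime fields (see the Appendix).

\item We prove a converse for MDS-PIR capacity-achieving codes that holds for all candidate functions and all protocols (Theorem~\ref{thm:general}). For independent candidates it gives $\Cppc\le\frac{e}{e-1}\Rs(\rho,\mu)$ and $\Cppc\le1-\rho+O(\mu^{-1/2})$. Thus the limit of \eqref{eq:old} as $\mu\to\infty$ remains a valid bound. If the candidates are also additive, we obtain $\Cppc\le\Rs(\rho,\mu)$ (Theorem~\ref{thm:additive} and Corollary~\ref{cor:indep}).

\item The additive bound is attained whenever $\mu\ge2$, $\mu\mid k$, and $k<n$, by an RS code over a suitable field with a suitable generator matrix (Theorem~\ref{thm:scheme}). Hence, at a fixed code rate and with $k$ growing with $\mu$, the largest excess over $1-\rho$ for independent additive candidates is exactly $\rho/\mu$. The bound \eqref{eq:old} predicts an exponentially small excess.

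\item For jointly coded PIR, the bound of \cite{XSLF} holds for every linear MDS array code, systematic or not. When $\mu\mid k$, some such code attains it for every $n>k$ (Corollary~\ref{cor:joint}).
\end{itemize}
We do not close the factor $e/(e-1)$ for nonadditive candidates. Our examples do not affect the schemes of \cite{OLRK} or its results on linear functions.

The scheme combines known devices: the partial fractions of cross-subspace alignment \cite{JSJ}, trace answers \cite{GW}, storage points in a subfield \cite{TYB}, and data points of high degree over that subfield \cite{CCHC}. The conjugates of our data points play the role of the row-dependent Lagrange points of \cite{ZYTL}. The converses use the variational problem of Witsenhausen and Wyner \cite{WW} and its standard tensorization. The additive case also uses the principal-partition method for submodular functions \cite{Fujishige}. The observation behind both converses is that privacy makes one auxiliary variable optimal for all demands at once.

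Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:converse} contains the first counterexample and the converses, and Section~\ref{sec:scheme} the matching scheme. Section~\ref{sec:num} compares the bounds numerically, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $[a]=\{1,\dots,a\}$ and $[a:b]=\{a,\dots,b\}$, and $\Z_\mu$ denotes the integers modulo $\mu$. A set used as an index denotes the corresponding tuple, as in $A_{\cI}=(A_j)_{j\in\cI}$. The field $\F_q$ has characteristic $p$. Entropies are in $q$-ary units. Throughout, $1\le k<n$ and $\rho=k/n$.

\subsection{Problem Statement and System Model}

We use the model of \cite{OLRK}. There are $f$ independent messages, each uniform on $\F_q^{\beta\times k}$. Every row of every message is multiplied by the same $k\times n$ generator matrix. Database $j$ stores the $j$-th symbol of each resulting codeword, and we denote its content by $\bC_j$.

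The candidates are polynomials $\phi^{(1)},\dots,\phi^{(\mu)}\colon\F_q^f\to\F_q$. Applying $\phi^{(v)}$ at each of the $\mathsf L=\beta k$ positions of the messages gives the array $\bX^{(v)}$. Let $X^{(v)}$ be its entry at one fixed position. Then $H(\bX^{\cV})=\mathsf L\,H(X^{\cV})$ for $\cV\subseteq[\mu]$. We assume that $\Hmin\triangleq\min_vH(X^{(v)})>0$. The candidates are called \emph{independent} if $X^{(1)},\dots,X^{(\mu)}$ are mutually independent, and \emph{uniform} if each $X^{(v)}$ is uniform on $\F_q$.

To obtain $\bX^{(v)}$, the user draws queries $Q^{(v)}=(Q^{(v)}_1,\dots,Q^{(v)}_n)$ independently of the messages. Database $j$ replies with $A_j^{(v)}$, which is a fixed function of $Q_j^{(v)}$ and $\bC_j$. This function need not be linear. For all $v$, $v'$, and $j$ we require
\begin{align*}
&\text{[Privacy]}&&Q_j^{(v)}\text{ and }Q_j^{(v')}\text{ have the same distribution},\\
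&\text{[Recovery]}&&H\bigl(\bX^{(v)}\mid A^{(v)}_{[n]},Q^{(v)}\bigr)=0.
\end{align*}
Privacy implies that the joint distribution of $Q_j^{(v)}$, $A_j^{(v)}$, and the messages does not depend on $v$. In particular, neither does $d_j\triangleq H(A_j^{(v)}\mid Q_j^{(v)})$. We write $d(\mathcal J)=\sum_{j\in\mathcal J}d_j$.

\begin{definition}
A protocol with total download $\mathsf D$ has rate $\mathsf L\Hmin/\mathsf D$. For a given generator matrix and given candidates, $\Cppc$ is the supremum of the rate over all $\beta$ and all protocols.
\end{definition}

Our converses use only $\mathsf D\ge d([n])$, and our schemes have answers of fixed length. It therefore does not matter whether download is measured by entropy or by length.

\subsection{Background}

A polynomial $\phi$ is \emph{additive} if $\phi(\mathbf x+\mathbf y)=\phi(\mathbf x)+\phi(\mathbf y)$ on $\F_q^f$, i.e., if it defines an $\F_p$-linear map. These maps are the $\F_q$-linear combinations of the monomials $x_s^{p^a}$.

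A \emph{linear variable} is a subspace $Y$ of the space of $\F_p$-linear functionals of all the messages. We identify it with the random variable that lists the values of these functionals, so that $H(Y)=\dim Y\cdot\log_qp$. For linear variables $Y$ and $Z$, the pair $(Y,Z)$ is equivalent to $Y+Z$, the variable $Y\cap Z$ is a function of each of them, and
\begin{equation}
H(Y)+H(Z)=H(Y+Z)+H(Y\cap Z).\label{eq:modular}
\end{equation}
Hence $Y$ and $Z$ are conditionally independent given $Y\cap Z$. Each $\bC_j$ is a linear variable, and so is $\bX^{(v)}$ when $\phi^{(v)}$ is additive.

\emph{Lagrange encoding} uses distinct data points $\gamma_1,\dots,\gamma_k$ and distinct storage points $\alpha_1,\dots,\alpha_n$ in $\F_q$. A row $(W_1,\dots,W_k)$ is mapped to $(\ell(\alpha_1),\dots,\ell(\alpha_n))$, where $\deg\ell<k$ and $\ell(\gamma_h)=W_h$. In \emph{scaled} Lagrange encoding we require instead $\ell(\gamma_h)=c_hW_h$, for fixed nonzero constants $c_h$. The two encodings correspond to different generator matrices of the same RS code.

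\subsection{MDS-PIR Capacity-Achieving Codes}

An \emph{information set} is a set $\cI\subseteq[n]$ of $k$ coordinates whose columns in the generator matrix are linearly independent. The contents $\bC_j$, $j\in\cI$, are then independent and determine the messages.

We need only one property of an MDS-PIR capacity-achieving code (see \cite{KLRG19} and \cite[Sec.~III]{OLRK}). It has information sets $\cI_1,\dots,\cI_\nu$ such that each coordinate lies in exactly $\rho\nu$ of them. For an MDS code one can take all $k$-subsets of $[n]$. Consequently,
\begin{equation}
\frac1\nu\sum_{i=1}^\nu d(\cI_i)\le\rho\,\mathsf D,\qquad\frac1\nu\sum_{i=1}^\nu d(\cI_i^{\mathrm c})\le(1-\rho)\,\mathsf D.\label{eq:avg}
\end{equation}

\section{Converse Bounds}\label{sec:converse}

Let $\{\ell_1,\dots,\ell_r\}$ index a smallest set of candidates that determines all the others, and let $H^{(\mathrm B)}_{\min}$ be the least entropy in this set. For MDS-PIR capacity-achieving codes, \cite[Thm.~2]{OLRK} asserts that
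\begin{equation}
\Cppc\le\frac{\Hmin}{H^{(\mathrm B)}_{\min}+\sum_{v=1}^{r-1}\rho^v\,H\bigl(X^{(\ell_{v+1})}\mid X^{(\ell_1)},\dots,X^{(\ell_v)}\bigr)}.\label{eq:oldfull}
\end{equation}
For independent candidates of equal entropy, $r=\mu$ and this is \eqref{eq:old}. The following example shows why a new converse is needed.

\begin{example}\label{ex:small}
Let $\F_4=\{0,1,\omega,\omega^2\}$, $f=1$, $\beta=2$, and $(n,k)=(3,2)$. For each row $t\in[2]$, the three databases store
\[
W_{t,1},\qquad W_{t,2},\qquad W_{t,1}+\omega W_{t,2}.
\]
Up to a scalar at the third database, this is systematic Lagrange encoding with storage points $0,1,\omega^2$. Take
\[
\phi^{(1)}(x)=x+x^2,\qquad\phi^{(2)}(x)=\omega x+\omega^2x^2.
\]
These are the traces of $x$ and $\omega x$ to $\F_2$, so their values are independent fair bits. The right-hand side of \eqref{eq:old} is $3/5$.

The user draws a uniform permutation $\pi$ of $[2]$. Database $j\in[2]$ receives $\pi$ and returns the two bits $\phi^{(\pi(t))}(W_{t,j})$, $t\in[2]$. Let $t^\ast$ be the row with $\pi(t^\ast)\ne v$. Database $3$ receives $t^\ast$ and returns its symbol in that row. Both $\pi$ and $t^\ast$ are uniform for either value of $v$, so the protocol is private.

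In the row other than $t^\ast$, the desired bits have been downloaded directly. In row $t^\ast$, let $\{0,c\}$ be the kernel of $\phi^{(\pi(t^\ast))}$. Two rows that agree with the answers differ by some $(\delta_1,\delta_2)\in\{0,c\}^2$ with $\delta_1+\omega\delta_2=0$. This forces $\delta_1=\delta_2=0$, so the user learns the whole row. Four desired bits are obtained from six, and the rate is $2/3>3/5$.
\end{example}

\begin{remark}
The proof of \eqref{eq:oldfull} in \cite{OLRK} assumes that the answers from an information set stay independent after conditioning on $\bX^{\cV}$. This holds for $\F_q$-linear candidates, but not in general. In Example~\ref{ex:small}, given $\bX^{(v)}$ and the queries, $A_1^{(v)}$ has one bit of entropy and is a function of $A_3^{(v)}$.

If the candidates include all $f$ messages, as in the numerical results of \cite{OLRK}, then \eqref{eq:oldfull} equals $\Hmin$ times the MDS-PIR capacity. In that case it is valid, by the linear converse \cite[Thm.~3]{OLRK}.
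\end{remark}

\subsection{General Converse}

\begin{theorem}\label{thm:general}
Consider a DSS that uses an $[n,k]$ MDS-PIR capacity-achieving code, with arbitrary candidate functions. For every nonempty $\cV\subseteq[\mu]$ and every $\tau\in(0,1)$,
\[
\Cppc\le\frac{\Hmin}{H(X^{\cV})}\cdot\frac1\tau\left(\rho+|\cV|(1-\rho)\ln\frac1{1-\tau}\right).
\]
\end{theorem}

Fix a protocol and an information set $\cI$. Relabel the databases so that $\cI=[k]$, and put $\bC=\bC_{[k]}$. By the recovery condition,
\begin{equation}
H\bigl(\bX^{(v)}\mid A^{(v)}_{\cI},Q^{(v)}\bigr)\le H\bigl(A^{(v)}_{\cI^{\mathrm c}}\mid Q^{(v)}\bigr)\le d(\cI^{\mathrm c}).\label{eq:rec}
\end{equation}
The difficulty is that the \emph{joint} distribution of the queries to $\cI$ may depend on $v$. We therefore compare these answers with a variable that does not depend on $v$.

An \emph{auxiliary variable} is a finite-valued random variable $Y$ such that $(Y,\bC)$ is independent of the queries. For $\theta\in[0,1]$ define
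\[
F^{(v)}_\theta(Y)\triangleq I\bigl(A^{(v)}_{\cI};Y\mid Q^{(v)}\bigr)-\theta\,I(\bC;Y).
\]

\begin{lemma}\label{lem:common}
Let $\cY$ be either the class of all auxiliary variables or the class of all linear variables. For each $\theta\in[0,1]$ there is a $U_\theta\in\cY$ that maximizes $F^{(v)}_\theta$ over $\cY$ for all $v\in[\mu]$ simultaneously.
\end{lemma}

\begin{IEEEproof}
For $j\in[k]$ let
\[
G_j(Y)\triangleq I\bigl(A^{(v)}_j;Y\mid Q^{(v)}_j\bigr)-\theta\,I(\bC_j;Y).
\]
By privacy, $G_j$ does not depend on $v$. We choose a maximizer $U_j\in\cY$ of each $G_j$ so that the pairs $(\bC_j,U_j)$, $j\in[k]$, are independent.

Suppose first that $\cY$ is the class of all auxiliary variables. Then $G_j(Y)$ is a constant plus the average of a continuous function of the conditional distribution of $\bC_j$ given $Y$. Since $\bC_j$ has a finite alphabet, Carath\'eodory's theorem lets us bound the alphabet of $Y$. By compactness, some channel from $\bC_j$ to $Y$ attains the maximum. Let $U_1,\dots,U_k$ be the outputs of these channels, run independently.

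Suppose next that $\cY$ is the finite class of linear variables. Since $Y$ and $\bC_j$ are conditionally independent given $Y\cap\bC_j$, we have $G_j(Y)=G_j(Y\cap\bC_j)$. So there is a maximizer $U_j\subseteq\bC_j$.

In both cases put $U_\theta=(U_1,\dots,U_k)$. Given $Q^{(v)}$, the triples $(\bC_j,U_j,A^{(v)}_j)$ are independent. Hence
\begin{equation}
F^{(v)}_\theta(U_\theta)=\sum_{j=1}^kG_j(U_j).\label{eq:sum}
\end{equation}
Now let $Y\in\cY$ be arbitrary, and put $Y_j=(Y,\bC_1,\dots,\bC_{j-1})\in\cY$. Given the queries, $A^{(v)}_{[j-1]}$ is a function of $\bC_{[j-1]}$. Therefore
\[
I\bigl(A^{(v)}_{\cI};Y\mid Q^{(v)}\bigr)=\sum_{j=1}^kI\bigl(A^{(v)}_j;Y\mid A^{(v)}_{[j-1]},Q^{(v)}\bigr)\le\sum_{j=1}^kI\bigl(A^{(v)}_j;Y_j\mid Q^{(v)}\bigr).
\]
In the $j$-th term on the right we may replace $Q^{(v)}$ by $Q^{(v)}_j$, because $(Y,\bC)$ is independent of the queries. Since the $\bC_j$ are independent, we also have
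\[
I(\bC;Y)=\sum_{j=1}^kI(\bC_j;Y\mid\bC_{[j-1]})=\sum_{j=1}^kI(\bC_j;Y_j).
\]
Thus $F^{(v)}_\theta(Y)\le\sum_jG_j(Y_j)\le\sum_jG_j(U_j)$, and \eqref{eq:sum} completes the proof.
\end{IEEEproof}

\begin{lemma}\label{lem:area}
Let $\cY'$ be a class of auxiliary variables that contains a constant, and fix $v$. Suppose that $Y_\theta$ maximizes $F^{(v)}_\theta$ over $\cY'$ for each $\theta\in[0,1]$. Then
\[
\int_0^1I(\bC;Y_\theta)\,\mathrm d\theta=\max_{Y\in\cY'}I\bigl(A^{(v)}_{\cI};Y\mid Q^{(v)}\bigr).
\]
\end{lemma}

\begin{IEEEproof}
Let $\psi(\theta)=F^{(v)}_\theta(Y_\theta)$. For all $\theta,\theta'\in[0,1]$,
\[
\psi(\theta')\ge F^{(v)}_{\theta'}(Y_\theta)=\psi(\theta)-(\theta'-\theta)\,I(\bC;Y_\theta).
\]
So $\psi$ is convex, and $-I(\bC;Y_\theta)$ is a subgradient at $\theta$ of absolute value at most $H(\bC)$. The integral therefore equals $\psi(0)-\psi(1)$. The value $\psi(0)$ is the stated maximum. By data processing, $F^{(v)}_1(Y)\le0$, with equality for constant $Y$. Hence $\psi(1)=0$.
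\end{IEEEproof}

Both classes in Lemma~\ref{lem:common} contain $\bC$, and $H(A^{(v)}_{\cI}\mid Q^{(v)})=d(\cI)$. So for either class, Lemma~\ref{lem:area} gives
\begin{equation}
\int_0^1I(\bC;U_\theta)\,\mathrm d\theta=d(\cI).\label{eq:area}
\end{equation}
Moreover, $\bX^{\cV}$ is a function of $\bC$, so for every $\theta$,
\begin{equation}
H(\bX^{\cV})=I(\bX^{\cV};U_\theta)+H(\bX^{\cV}\mid U_\theta)\le I(\bC;U_\theta)+\sum_{v\in\cV}H(\bX^{(v)}\mid U_\theta).\label{eq:split}
\end{equation}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:general}]
Apply Lemma~\ref{lem:common} to the class of all auxiliary variables. By the chain rule, the inequality $F^{(v)}_\theta(U_\theta,\bX^{(v)})\le F^{(v)}_\theta(U_\theta)$ reads
\[
I\bigl(A^{(v)}_{\cI};\bX^{(v)}\mid U_\theta,Q^{(v)}\bigr)\le\theta\,I(\bC;\bX^{(v)}\mid U_\theta)=\theta\,H(\bX^{(v)}\mid U_\theta).
\]
Together with \eqref{eq:rec}, this yields
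\[
(1-\theta)\,H(\bX^{(v)}\mid U_\theta)\le H\bigl(\bX^{(v)}\mid A^{(v)}_{\cI},U_\theta,Q^{(v)}\bigr)\le d(\cI^{\mathrm c}).
\]
Substitute this in \eqref{eq:split} and integrate over $\theta\in[0,\tau]$. By \eqref{eq:area},
\begin{equation}
\tau\,H(\bX^{\cV})\le d(\cI)+|\cV|\,d(\cI^{\mathrm c})\ln\frac1{1-\tau}.\label{eq:genI}
\end{equation}
This holds for every information set. Averaging it with \eqref{eq:avg}, and using $H(\bX^{\cV})=\mathsf LH(X^{\cV})$, proves the theorem.
\end{IEEEproof}

\subsection{Special Case: Additive Polynomials}

For additive candidates we can intersect the demand with $U_\theta$. This gives a sharper bound, in which the answers are still arbitrary functions.

\begin{theorem}\label{thm:additive}
Consider a DSS that uses an $[n,k]$ MDS-PIR capacity-achieving code. For every nonempty set $\cV\subseteq[\mu]$ of additive candidates,
\[
\Cppc\le\frac{\Hmin}{H(X^{\cV})}\bigl(\rho+|\cV|(1-\rho)\bigr).
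\]
\end{theorem}

\begin{IEEEproof}
Apply Lemma~\ref{lem:common} to the class of linear variables, and fix $v\in\cV$. For a linear variable $Y$ we have $I(\bC;Y)=H(Y)$, and so
\[
F^{(v)}_\theta(Y)=(1-\theta)H(Y)-H\bigl(Y\mid A^{(v)}_{\cI},Q^{(v)}\bigr).
\]
By \eqref{eq:modular} and the submodularity of conditional entropy,
\[
F^{(v)}_\theta(Y\cap U_\theta)\ge F^{(v)}_\theta(Y)+F^{(v)}_\theta(U_\theta)-F^{(v)}_\theta(Y+U_\theta)\ge F^{(v)}_\theta(Y).
\]
The last step uses the optimality of $U_\theta$. Hence the maximum of $F^{(v)}_\theta$ over the subspaces of $\bX^{(v)}$ is attained at some $Y_{v,\theta}\subseteq\bX^{(v)}\cap U_\theta$. Lemma~\ref{lem:area}, applied to the class of subspaces of $\bX^{(v)}$, gives
\begin{equation}
\int_0^1H(Y_{v,\theta})\,\mathrm d\theta=I\bigl(A^{(v)}_{\cI};\bX^{(v)}\mid Q^{(v)}\bigr).\label{eq:areav}
\end{equation}
Since $Y_{v,\theta}$ is a function of $U_\theta$ and also of $\bX^{(v)}$,
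\[
H(\bX^{(v)}\mid U_\theta)\le H(\bX^{(v)}\mid Y_{v,\theta})=H(\bX^{(v)})-H(Y_{v,\theta}).
\]
Substitute this in \eqref{eq:split} and integrate over $[0,1]$. By \eqref{eq:area}, \eqref{eq:areav}, and \eqref{eq:rec},
\begin{equation}
H(\bX^{\cV})\le d(\cI)+\sum_{v\in\cV}H\bigl(\bX^{(v)}\mid A^{(v)}_{\cI},Q^{(v)}\bigr)\le d(\cI)+|\cV|\,d(\cI^{\mathrm c}).\label{eq:addI}
\end{equation}
Averaging with \eqref{eq:avg} completes the proof.
\end{IEEEproof}

\begin{corollary}\label{cor:indep}
For an MDS-PIR capacity-achieving code and $\mu$ independent candidates,
\[
\Cppc\le\min\left\{\frac{e}{e-1}\,\Rs(\rho,\mu),\ \ \Rs(\rho,\mu)+\sqrt{\frac{2\rho(1-\rho)}{\mu}}\right\}.
\]
If the candidates are also additive, then $\Cppc\le\Rs(\rho,\mu)$.
\end{corollary}

\begin{IEEEproof}
Take $\cV=[\mu]$, so that $H(X^{\cV})\ge\mu\Hmin$. The additive bound follows from Theorem~\ref{thm:additive}. Theorem~\ref{thm:general} gives
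\begin{equation}
\Cppc\le\frac1\tau\left(\frac\rho\mu+(1-\rho)\ln\frac1{1-\tau}\right).\label{eq:tau}
\end{equation}
The choice $\tau=1-1/e$ yields the first term of the minimum. For the second, put $x=\tau/(1-\tau)$. Then $1/\tau=1+1/x$ and $\ln\frac1{1-\tau}=\sum_{i\ge1}\tau^i/i\le\tau(1+x/2)$. So the right-hand side of \eqref{eq:tau} is at most
\[
\Rs(\rho,\mu)+\frac{\rho}{\mu x}+\frac{(1-\rho)x}{2},
\]
and we minimize over $x>0$.
\end{IEEEproof}

In particular, the capacity in Example~\ref{ex:small} is exactly $2/3$.

\section{A PPC Scheme for RS-Coded DSSs With Scaled Lagrange Encoding}\label{sec:scheme}

\begin{theorem}\label{thm:scheme}
Let $\mu\ge2$, $\mu\mid k$, and $k<n$. There exist a field $\F_q$, an $[n,k]$ RS code over $\F_q$ with scaled Lagrange encoding, and $\mu$ independent uniform additive polynomials in $f=\mu$ variables, such that
\[
\Cppc=1-\Bigl(1-\frac1\mu\Bigr)\frac kn\;>\;\frac{1-\rho}{1-\rho^\mu}.
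\]
The capacity is attained with $\beta=1$.
\end{theorem}

Taking $\mu=k$ shows that \eqref{eq:old} fails for all $2\le k<n$.

The idea is to split each stored codeword into $\mu$ codewords over a subfield. The scaling makes every candidate ask for exactly $k/\mu$ data symbols from each of them. Only the other $k-k/\mu$ dimensions act as interference. Which symbols are wanted affects the queries only through nonzero multipliers, and these are easy to hide.

\subsection{Storage Code and Candidate Functions}

Put
\[
b=k/\mu,\qquad m=n-k+b,
\]
so that $m>b\ge1$. Choose a prime $p\equiv1\pmod\mu$ so large that $p\ge n$ and $\F_p[z]$ contains $\mu$ distinct monic irreducible polynomials $M_0,\dots,M_{\mu-1}$ of degree $m$.

Let $\K=\F_{p^m}$, and let $\delta$ generate $\K^\ast$. Since $\mu$ divides $p^m-1$, the binomial $z^\mu-\delta$ is irreducible over $\K$ \cite[Thm.~3.75]{LN}. Let $\F_q=\K(\zeta)$, where $\zeta^\mu=\delta$. Every $x\in\F_q$ has a unique expansion
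\[
x=\sum_{\sigma=0}^{\mu-1}\langle x\rangle_\sigma\,\zeta^\sigma,\qquad\langle x\rangle_\sigma\in\K.
\]
In this section, messages, candidates, and coordinates are indexed by $\Z_\mu$, with representatives in $[0:\mu-1]$. Multiplication by $\zeta^i$ shifts the coordinates:
\begin{equation}
\langle\zeta^ix\rangle_{v+i}=\epsilon_{v,i}\,\langle x\rangle_v,\label{eq:shift}
\end{equation}
where $\epsilon_{v,i}=1$ if $v+i<\mu$ and $\epsilon_{v,i}=\delta$ otherwise.

The candidates are
\[
\phi^{(v)}(x_0,\dots,x_{\mu-1})=\sum_{s=0}^{\mu-1}\zeta^s\,\langle x_s\rangle_v,\qquad v\in\Z_\mu.
\]
They are $\K$-linear, hence additive. Explicitly, $\langle x\rangle_v=\mu^{-1}\sum_{a=0}^{\mu-1}(\zeta^{-v}x)^{p^{ma}}$. The map $(x_s)_s\mapsto(\phi^{(v)})_v$ transposes the $\mu\times\mu$ matrix of coordinates. It is thus a bijection of $\F_q^\mu$, and the candidates are independent and uniform.

Next we define the encoding. Choose distinct storage points $\alpha_1,\dots,\alpha_n\in\F_p$. Let $y_i\in\K$ be a root of $M_i$. Index the $k$ columns of a message by pairs $(i,h)\in\Z_\mu\times[0:b-1]$, and take the data points
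\[
\gamma_{i,h}=y_i^{\,p^{m-h}}.
\]
They are distinct because $b\le m$ and the $M_i$ are distinct. They lie outside $\F_p$ because $m\ge2$. A message $(W_{i,h})$ is encoded by the polynomial $\ell\in\F_q[z]$ of degree less than $k$ with
\[
\ell(\gamma_{i,h})=\zeta^i\,W_{i,h},
\]
and database $j$ stores $\ell(\alpha_j)$.

To compute $\bX^{(v)}$, the user needs $\langle W_{i,h}\rangle_v$ for every column of every message. The same procedure is applied to each message, so we describe it for one.

Write $\ell=\sum_\sigma\zeta^\sigma\ell_\sigma$, where each $\ell_\sigma\in\K[z]$ has degree less than $k$. For $z\in\K$ we have $\ell_\sigma(z)=\langle\ell(z)\rangle_\sigma$. Hence database $j$ knows every $\ell_\sigma(\alpha_j)$, and by \eqref{eq:shift},
\begin{equation}
\ell_{v+i}(\gamma_{i,h})=\epsilon_{v,i}\,\langle W_{i,h}\rangle_v.\label{eq:want}
\end{equation}
So for each $\sigma$, the user needs the values of $\ell_\sigma$ at the $b$ roots of $P_{\sigma-v}$, where
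\[
P_i(z)\triangleq\prod_{h=0}^{b-1}(z-\gamma_{i,h}).
\]

\subsection{Query Generation}

Fix public elements $u_1,\dots,u_b\in\K$ that are linearly independent over $\F_p$, and let $\Tr$ be the trace from $\K$ to $\F_p$. The user draws $\lambda_0,\dots,\lambda_{\mu-1}$ independently and uniformly from $\K^\ast$. Database $j$ receives
\[
Q_j^{(v)}=(\eta_{j,\sigma})_{\sigma\in\Z_\mu},\qquad\eta_{j,\sigma}=\frac{\lambda_\sigma}{P_{\sigma-v}(\alpha_j)}.
\]
The denominators are nonzero, since no data point lies in $\F_p$. For each message, the database returns the $\mu b=k$ elements of $\F_p$
\begin{equation}
\Tr\bigl(u_l\,\eta_{j,\sigma}\,\ell_\sigma(\alpha_j)\bigr),\qquad\sigma\in\Z_\mu,\ l\in[b].\label{eq:ans}
\end{equation}

\subsection{Recovery and Privacy}

For all $j$ and $v$, the query $Q_j^{(v)}$ is uniform on $(\K^\ast)^\mu$. This proves privacy. Recovery follows from \eqref{eq:want} and the next lemma.

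\begin{lemma}
Fix $\sigma\in\Z_\mu$ and let $i=\sigma-v$. The queries and the answers \eqref{eq:ans} determine $\ell_\sigma(\gamma_{i,h})$ for all $h\in[0:b-1]$.
\end{lemma}

\begin{IEEEproof}
Expand in partial fractions:
\[
R(z)\triangleq\frac{\lambda_\sigma\,\ell_\sigma(z)}{P_i(z)}=B(z)+\sum_{h=0}^{b-1}\frac{r_h}{z-\gamma_{i,h}},\qquad r_h=\frac{\lambda_\sigma\,\ell_\sigma(\gamma_{i,h})}{P_i'(\gamma_{i,h})},
\]
where $B\in\K[z]$ has degree less than $k-b$. It suffices to find the $r_h$.

Let $\Phi$ be the automorphism of $\K(z)$ that fixes $z$ and raises each element of $\K$ to the $p$-th power. For $l\in[b]$ define
\begin{equation}
T_l\triangleq\sum_{a=0}^{m-1}\Phi^a(u_lR)=\sum_{a=0}^{m-1}\Phi^a(u_lB)+\sum_{a=0}^{m-1}\sum_{h=0}^{b-1}\frac{(u_lr_h)^{p^a}}{z-\gamma_{i,h}^{\,p^a}}.\label{eq:T}
\end{equation}
Since $\alpha_j\in\F_p$, we have $T_l(\alpha_j)=\Tr(u_lR(\alpha_j))$. This is the answer \eqref{eq:ans} of database $j$.

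Every pole in \eqref{eq:T} is simple and is a root of $M_i$. Therefore $M_iT_l$ is a polynomial of degree less than $m+k-b=n$. The user knows its values at $\alpha_1,\dots,\alpha_n$, and obtains $T_l$ by interpolation.

The element $y_i$ has $m$ distinct conjugates. So, in the ranges of \eqref{eq:T}, $\gamma_{i,h}^{\,p^a}=y_i$ holds exactly when $a=h$. The residue of $T_l$ at $y_i$ is thus
\[
\sum_{h=0}^{b-1}u_l^{\,p^h}\,r_h^{\,p^h}.
\]
The $b\times b$ Moore matrix $(u_l^{\,p^h})_{l,h}$ is invertible, because the $u_l$ are linearly independent over $\F_p$ \cite[Lem.~3.51]{LN}. Hence the $b$ residues determine every $r_h^{\,p^h}$, and so every $r_h$.
\end{IEEEproof}

\subsection{Achievable PPC Rate}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:scheme}]
Over the $\mu$ messages, the user downloads $\mu nk$ elements of $\F_p$. The desired evaluation consists of $k$ uniform elements of $\F_q$, which amount to $\mu mk$ elements of $\F_p$. The rate is
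\[
\frac mn=\frac{n-k+k/\mu}{n}=\Rs(\rho,\mu).
\]
By Corollary~\ref{cor:indep}, this is the capacity. Finally, since $\rho<1$ and $\mu\ge2$,
\[
\frac{1-\rho}{1-\rho^\mu}-(1-\rho)=\frac{\rho^\mu}{1+\rho+\dots+\rho^{\mu-1}}<\frac{\rho^\mu}{\mu\rho^{\mu-1}}=\frac\rho\mu,
\]
which is the claimed strict inequality.
\end{IEEEproof}

\subsection{Special Case: PIR From Jointly Coded Databases}

Suppose that $\mu$ independent uniform files of equal size are encoded together into $\bC_1,\dots,\bC_n$. The encoding is a \emph{joint $[n,k]$ MDS array code} if each $\bC_j$ has $1/k$ of the total size of the files, and any $k$ of the $\bC_j$ determine all files.

\begin{corollary}\label{cor:joint}
The PIR rate from a joint $[n,k]$ MDS array code is at most $\frac e{e-1}\Rs(\rho,\mu)$. If the code is linear, the rate is at most $\Rs(\rho,\mu)$. If $\mu\ge2$ divides $k$, then for every $n>k$ some linear code over a prime field attains $\Rs(\rho,\mu)$.
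\end{corollary}

\begin{IEEEproof}
Let $\bX^{(v)}$ be the $v$-th file. Any $k$ of the $\bC_j$ form a bijective image of the files, so they are independent. The proof of \eqref{eq:genI} used only that the contents indexed by $\cI$ are independent and determine all data. The proof of \eqref{eq:addI} used in addition that the $\bC_j$ and the $\bX^{(v)}$ are linear variables. Averaging these inequalities over all $k$-sets gives the two bounds.

For achievability, regard the evaluations $\bX^{(v)}$ in Theorem~\ref{thm:scheme} as the files. They are an $\F_p$-linear bijective image of the messages, so the storage is a joint MDS array code that is linear over $\F_p$.
\end{IEEEproof}

\section{Numerical Results}\label{sec:num}

Table~\ref{tab} compares \eqref{eq:old} with the capacity in Theorem~\ref{thm:scheme} and with the general bound \eqref{eq:tau}, minimized over $\tau$. For the $[102,100]$ code with $100$ candidates, the capacity exceeds \eqref{eq:old} by about $29\%$. The general bound is most informative for large $\mu$. In the first row it exceeds $1$, so we list the trivial bound there.

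\begin{table}[h]
\centering
\caption{Rates for $\mu$ independent uniform candidates.}\label{tab}
\begin{tabular}{cccc}
\toprule
$(n,k,\mu)$&Claimed bound \eqref{eq:old}&Best additive candidates (exact)&Upper bound for all candidates\\
\midrule
$(3,2,2)$&$0.600$&$0.667$&$1$\\
$(14,10,5)$&$0.351$&$0.429$&$0.674$\\
$(14,10,10)$&$0.296$&$0.357$&$0.538$\\
$(102,100,100)$&$0.0227$&$0.0294$&$0.0462$\\
$(200,100,100)$&$0.500$&$0.505$&$0.574$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:concl}

On coded databases, independent nonlinear functions can be cheaper to retrieve privately than the messages themselves. Suppose that $\mu\ge2$ divides $k$, and optimize over fields, MDS-PIR capacity-achieving $[n,k]$ codes, and their generator matrices. The largest PPC capacity of $\mu$ independent additive candidates is then exactly $1-(1-1/\mu)k/n$. For arbitrary independent candidates, the supremum lies between this value and $e/(e-1)$ times it.

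We leave open whether nonadditive candidates can exceed the additive optimum. We also leave open the optimum when $\mu$ does not divide $k$, in particular for fixed $(n,k)$ and growing $\mu$.

\appendix[A Counterexample Over Prime Fields]

Over a prime field every additive polynomial is linear. We show that \eqref{eq:oldfull} fails there too.

Let $q=p$ be a large prime and $N=\lceil\sqrt p\,\rceil$. Identify $\F_p$ with $[0:p-1]$. Let $f=1$, and take the two digits
\[
\phi^{(1)}(x)=x\bmod N,\qquad\phi^{(2)}(x)=\lfloor x/N\rfloor.
\]
Like all functions on $\F_p$, these are polynomials. Each takes values in $[0:N-1]$, and together they determine $x$. As $p\to\infty$, each therefore has entropy $1/2+o(1)$, both unconditionally and given the other. For a $[3,2]$ code, the right-hand side of \eqref{eq:oldfull} tends to $3/5$.

Store $W_{t,1}$, $W_{t,2}$, and $W_{t,1}+NW_{t,2}$ for $t\in[2]$. This is an MDS code. Run the protocol of Example~\ref{ex:small} with one change. For each row, database $2$ adds one bit that says whether the digit it did not send is smaller than $\lceil N/2\rceil$. The queries are unchanged, so privacy holds.

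In row $t^\ast$, let $x_1,x_2\in[0:N-1]$ be the two desired digits. The user subtracts the contribution of the known digits from the answer of database $3$, and divides by $N$ if $v=2$. The result is $x_1+Nx_2$ modulo $p$. The extra bit places the integer $x_1+Nx_2$ in a known range of at most $N\lceil N/2\rceil$ consecutive integers. For large $p$ this number is at most $p$, so $x_1$ and $x_2$ are determined.

The download is $2\log_pN+2\log_p(2N)+1=3+o(1)$, and $\mathsf L\Hmin=2+o(1)$. The rate tends to $2/3$, so \eqref{eq:oldfull} fails for all sufficiently large primes.

\begin{thebibliography}{99}
\bibitem{CGKS} B. Chor, O. Goldreich, E. Kushilevitz, and M. Sudan, ``Private information retrieval,'' in \emph{Proc. IEEE FOCS}, 1995.
\bibitem{SJ17} H. Sun and S. A. Jafar, ``The capacity of private information retrieval,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, 2017.
\bibitem{BU18} K. Banawan and S. Ulukus, ``The capacity of private information retrieval from coded databases,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, 2018.
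\bibitem{KLRG19} S. Kumar, H.-Y. Lin, E. Rosnes, and A. Graell i Amat, ``Achieving maximum distance separable private information retrieval capacity with linear codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, 2019.
\bibitem{SJ19} H. Sun and S. A. Jafar, ``The capacity of private computation,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, 2019.
\bibitem{MM18} M. Mirmohseni and M. A. Maddah-Ali, ``Private function retrieval,'' arXiv:1711.04677.
\bibitem{OLRK} S. A. Obead, H.-Y. Lin, E. Rosnes, and J. Kliewer, ``Private function computation for noncolluding coded databases,'' arXiv:2003.10007, 2020.
\bibitem{Karpuk} D. Karpuk, ``Private computation of systematically encoded data with colluding servers,'' arXiv:1801.02194.
\bibitem{RK} N. Raviv and D. A. Karpuk, ``Private polynomial computation from Lagrange encoding,'' arXiv:1812.04142.
\bibitem{ZYTL} J. Zhu, Q. Yan, X. Tang, and S. Li, ``Symmetric private polynomial computation from Lagrange encoding,'' arXiv:2010.09326.
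\bibitem{CWJ} Z. Chen, Z. Wang, and S. A. Jafar, ``The asymptotic capacity of private search,'' in \emph{Proc. IEEE ISIT}, 2018.
\bibitem{DOLR} K. M. D{\ae}hli, S. A. Obead, H.-Y. Lin, and E. Rosnes, ``Improved capacity outer bound for private quadratic monomial computation,'' arXiv:2401.06125.
\bibitem{ST19} H. Sun and C. Tian, ``Breaking the MDS-PIR capacity barrier via joint storage coding,'' \emph{Information}, vol. 10, 2019.
\bibitem{XSLF} J. Xu, L. Shi, P. Lan, and W. Fang, ``Private information retrieval from joint systematic MDS-coded with non-colluding servers: Bounds and constructions,'' arXiv:2606.22802.
\bibitem{JSJ} Z. Jia, H. Sun, and S. A. Jafar, ``Cross subspace alignment and the asymptotic capacity of $X$-secure $T$-private information retrieval,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, 2019.
\bibitem{GW} V. Guruswami and M. Wootters, ``Repairing Reed-Solomon codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, 2017.
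\bibitem{TYB} I. Tamo, M. Ye, and A. Barg, ``Error correction based on partial information,'' \emph{IEEE Trans. Inf. Theory}, vol. 66, 2020.
\bibitem{CCHC} H. Chen, R. Cramer, R. de Haan, and I. Cascudo Pueyo, ``Strongly multiplicative ramp schemes from high degree rational points on curves,'' in \emph{Proc. EUROCRYPT}, 2008.
\bibitem{WW} H. S. Witsenhausen and A. D. Wyner, ``A conditional entropy bound for a pair of discrete random variables,'' \emph{IEEE Trans. Inf. Theory}, vol. 21, 1975.
\bibitem{Fujishige} S. Fujishige, \emph{Submodular Functions and Optimization}, 2nd ed. Elsevier, 2005.
\bibitem{LN} R. Lidl and H. Niederreiter, \emph{Finite Fields}, 2nd ed. Cambridge Univ. Press, 1997.
\end{thebibliography}

\end{document}
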